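# The Price of Piecemeal Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

When no study can measure every variable of interest, someone must decide which variables are measured together. Mayo-Wilson has argued that these decisions cannot usefully be made in advance, and that institutions should instead coordinate research as results arrive. In this paper, I determine how much such coordination can achieve. Suppose there are $n$ variables, each with at most $d$ direct causes, where $d\ge3$ is fixed. Suppose that a study reports the conditional independencies among $k\ge 2d+3$ of them. A series of studies fixed in advance must contain on the order of $(n/k)^{d+2}$ studies to reveal what one study of all the variables would. I prove that the best possible coordination requires $(n/k)^{d+1/2}$ studies, up to powers of $\log n$. Moreover, this optimum can be reached only by choosing some studies at random: for deterministic coordination, the exact order is $(n/k)^{d+1}$. As a special case, the optimal number of bounded-order independence tests for learning a causal graph of in-degree $d$ is $n^{d+1/2}$, up to logarithmic factors.

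## 1 Introduction

An agency that funds research on a disease does not commission a single study. It commissions many, over years, and each records a few of the factors that might matter. The agency can read the results of one study before it pays for the next. If a cohort study suggests that a biomarker screens off diet from the disease, for instance, then later studies can be directed at the causes of the biomarker. It is natural to hope that a well-managed series of small studies can in this way replace one impossibly large study at modest cost.

Work on piecemeal causal inference has mostly asked what can be learned from a *given* collection of studies. Danks (2005) and Tillman, Danks, and Glymour (2008) showed how to combine studies of overlapping sets of variables. Mayo-Wilson (2011, 2014) showed that information can be lost in the process, and investigated how much and how often. Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) characterized what can be learned from all independence facts of low order. Mayo-Wilson (2011) also proved that one series of studies is *a priori* as informative as another only if each study in the second is contained in a study in the first. He concluded that research programs must be coordinated during inquiry. That leaves open how they should be coordinated, and how much would be gained.

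Two other lines of research come close to this question. Ben-David and Sabato (2022) let a learner choose which $d+1$ variables to observe in each sample. They obtain savings in sample size for a special class of distributions, while their worst-case guarantee is about that of observing every subset. Other authors count independence tests. For graphs with $n$ variables and bounded in-degree $d$, the exhaustive search that underlies the PC algorithm uses $O(n^{d+2})$ tests of bounded order (Spirtes, Glymour, and Scheines 2000). Mokhtarian et al. (2021) need only $O(n^2)$ tests, and prove a lower bound of $\Omega(n^2+nd2^d)$. Franquesa Monés, Zhang, and Uhler (2026) give bounds of $n^{O(s)}$ and $2^{\Omega(s)}$, where $s\le d+1$ is the size of the largest undirected clique in the essential graph. Both of these algorithms, however, may condition on nearly all the variables at once, which is exactly what piecemeal inquiry forbids. And for fixed $d$, neither lower bound exceeds $n^2$.

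This paper determines the optimal number of studies of size $k$, up to logarithmic factors. It is $(n/k)^{d+1/2}$. Coordination therefore helps, but no scheme of coordination prevents the exponent from growing with the number of direct causes. The last half-unit saved in the exponent is available only to an institution that uses a lottery.

The next section describes the framework and two simple benchmarks. In Section 3, I state the main theorems and explain where the fractional exponent comes from. Complete proofs are in the Appendix.

## 2 Causal Inference From a Series of Studies

I adopt the framework of Mayo-Wilson (2011). A *causal theory* is a directed acyclic graph (DAG) on a set $V$ of $n$ variables. The Causal Markov and Faithfulness conditions are assumed, so the conditional independencies that hold are exactly the d-separations of the true graph $G$. Two theories are *Markov equivalent* if they entail the same independencies. This happens just in case they share their adjacencies and unshielded colliders (Verma and Pearl 1990).

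A *study* is a set of at most $k$ variables. Its *outcome* is the complete and correct list of conditional independencies among them. To *identify* $G$ is to find its Markov equivalence class, which is what the outcome of a study of all of $V$ would reveal.

Mayo-Wilson's theorems show that identification is impossible for $k<n$ unless the candidate theories are restricted. I impose the usual restriction, that each variable has at most $d$ direct causes. Throughout, $d\ge3$ is fixed, $2d+3\le k\le n$, and

$$L=n/k.$$

Thus about $L$ studies are needed merely to measure each variable once. All constants in asymptotic notation depend on $d$ alone.

A *policy* chooses studies one after another in the light of earlier outcomes, and finally announces an equivalence class. It may be deterministic or randomized. Its *cost* is the expected number of studies it performs, in the worst case over the true theory. A *plan* is a policy whose choice of studies ignores the outcomes.

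**Proposition 1** *(a) The least cost of a plan that identifies every theory is $\Theta(L^{d+2})$, even if the plan may be randomized and may err with probability $1/3$. (b) Deciding without error whether a proposed theory is equivalent to the true one takes $\Theta(L^2)$ studies in the worst case.*

Part (a) is essentially a quantitative form of Mayo-Wilson's argument against planning ahead. Part (b) says that a theory, once proposed, can be checked piecemeal at little cost. The question is where coordinated discovery falls between these two benchmarks.

## 3 Coordinated Causal Inference

The first two theorems give the answer.

**Theorem 1** *There is a randomized policy that always identifies the true theory and has cost $O(L^{d+1/2}\log^4 n)$.*

**Theorem 2** *Suppose $L$ exceeds a sufficiently large constant multiple of $\log n$. Every policy that identifies each theory with probability at least $2/3$ has cost $\Omega(L^{d+1/2}/\sqrt{\log n})$. This holds even if the true graph has total degree at most $3d$ and is known in advance up to a renaming of the variables.*

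The third shows that the use of chance in Theorem 1 is essential.

**Theorem 3** *The least cost of a deterministic policy that identifies every theory is $\Theta(L^{d+1})$.*

| Form of inquiry | Number of studies |
|---|---|
| Planning in advance, with or without a lottery | $L^{d+2}$ |
| Coordination without a lottery | $L^{d+1}$ |
| Coordination with a lottery | $L^{d+1/2}$, up to powers of $\log n$ |
| Checking a proposed theory | $L^2$ |

To see informally where the half comes from, consider the search for the direct causes of a chosen variable. One must measure it together with every set of $d$ candidates, which takes about $L^d$ studies. Call such a series a *campaign*. Each study has room for about $k$ chosen variables, so one campaign can serve that many at once. About $L$ campaigns serve every variable, and this accounts for Theorem 3.

One can do better by finding variables that lie far upstream. These divide the other variables into their effects and non-effects, and so narrow all later searches. There are two ways to look for them. The first is to sample: $h$ campaigns suffice for $hk$ randomly chosen variables, and one of these should lie within about $n/(hk)=L/h$ steps of the top. The second is to climb from an effect to its causes, then to their causes, and so on. Each step of a climb takes a whole campaign, because the next variable is unknown until the step is complete. Sampling and then climbing takes $h+L/h$ campaigns, which is least when $h=\sqrt L$.[1]

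[1] The strategy of sampling and then climbing, with its square-root tradeoff, is due to Aldous (1983), who used it to find local minima of functions on graphs.

This sketch conceals the main difficulty in Theorem 1. Observational studies often cannot tell causes from effects, so the policy does not know which way is up. A group of variables that appears to lie downstream of everything else may in fact feed back into the rest of the graph. The proof shows that one need not detect this at once. Suitably chosen groups can be set aside whether or not they feed back, and the remaining variables are still described exactly by a DAG of in-degree at most $d$.

Theorem 2 says that nothing does appreciably better than sampling and climbing. The theories that show this are simple. Variables are arranged in layers of $d+1$, each variable is caused by all but one member of the layer above, and the layers form a tree that branches roughly every $\sqrt{L/\log n}$ levels. A study finds no independence at all unless it contains $d+1$ closely related variables. When it does find one, it learns about what lies downstream of them and almost nothing about what lies upstream.

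The theorems also apply when all the data are at hand but only tests with small conditioning sets are trusted. For fixed $k$, a study amounts to a bounded number of tests, and any test that conditions on at most $k-2$ variables is answered by one study.

**Corollary 1** *Fix $d\ge3$ and $r\ge2d+1$. The optimal number of independence tests, each conditioning on at most $r$ variables, for identifying a DAG of in-degree at most $d$ is $n^{d+1/2}$ up to logarithmic factors. For deterministic algorithms it is $\Theta(n^{d+1})$.*

The scope of these results should be kept in mind. They concern the worst case, and they count studies rather than subjects or computation. Like Mayo-Wilson's theorems, they also concern conditional independence information only. Parametric assumptions can change the picture: a Gaussian distribution, for example, is fixed by its pairwise marginals.

## 4 Conclusion

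Coordinating small studies during inquiry lowers the exponent of their number from $d+2$ to $d+1/2$, and no policy lowers it further. Discovering a causal theory piecemeal therefore remains far more expensive than checking one. Funding by lottery has been defended on other grounds (Avin 2019). Here it turns out to be necessary for worst-case efficiency, even for an agency that has perfect data and reasons flawlessly.

Two questions remain. First, does Theorem 1 extend to $d=2$, and to studies with between $d+2$ and $2d+2$ variables? Second, the optimal policy waits for many outcomes in succession. What is the price of piecemeal induction for an agency that has only a few funding cycles?

## 5 Appendix

Write $pa(u)$, $An(u)$ and $De(u)$ for the parents, ancestors and descendants of $u$. The last two sets include $u$. The *family* of $u$ is $pa(u)\cup\{u\}$. If $x\perp y\mid S$, then $S$ is a *separator* of $x$ and $y$; otherwise they are *connected* given $S$. I use the following standard facts (Lauritzen et al. 1990; Shachter 1998; Tian, Paz, and Pearl 1998).

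- Two variables are connected given $S$ if and only if they are joined by an *open walk*, that is, one whose colliders lie in $S$ and whose other vertices do not. A walk may repeat vertices and edges.
- $S$ separates $x$ from $y$ if and only if it does so in the moral graph of $An(S\cup\{x,y\})$. (The moral graph joins vertices that belong to a common family.) Every inclusion-minimal separator lies in $An(\{x,y\})$.
- $pa(u)$ separates $u$ from every variable outside $De(u)\cup pa(u)$.
- The adjacencies, together with one separator for each nonadjacent pair, determine the unshielded colliders.

Put $b=\lfloor k/(2d+3)\rfloor\ge1$. I divide sets of variables into *blocks* of size $b$, of which the last may be smaller. The empty set counts as one block. Thus $V$ has $O(L)$ blocks, and a study can hold $2d+3$ blocks.

### 5.1 The benchmarks

**Proof of Proposition 1:** (a) Measuring every union of $d+2$ blocks suffices. For the lower bound, choose $d+2$ variables at random, and a random pair $x,y$ among them. Put a complete DAG on the other $d$, make these the parents of both $x$ and $y$, and leave all remaining variables isolated. A study contains all $d+2$ chosen variables with probability at most $L^{-(d+2)}$. If no study does, the outcomes do not depend on which pair is $x,y$, so the plan succeeds with probability at most $1/10$. The bound follows.

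(b) Given a proposed theory $G'$, measure each pair of blocks together with their parents in $G'$. Accept if every outcome is as $G'$ predicts. In that case $G$ satisfies the local Markov statements of $G'$, and hence all d-separations of $G'$.

Chickering (2002, Theorem 4) shows that $G$ can then be transformed into $G'$, through DAGs, by adding edges and reversing covered edges. Such reversals preserve Markov equivalence. So if the two graphs are not equivalent, there is a last addition, say of $x\to y$. The other parents of $y$ at that stage separate $x$ from $y$ in $G$ but not in $G'$. After a covered reversal, each old family is contained in a new one. Hence this disagreement lies within a family of $G'$, and it would have been observed.

Conversely, to confirm the empty graph one must measure every pair together, which takes $\Omega(L^2)$ studies. □

### 5.2 Finding direct causes

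The policy of Theorem 1 is recursive, and its subproblems have the following form.

**Definition 1** *A **task** $(X,C,a)$ consists of sets $C\subseteq X\subseteq V$ and a partial function $a:C\to X\setminus C$. A **model** of the task is a DAG $H$ on a superset of $X$ such that:*

*(T1) $H$ and $G$ have the same d-separations among variables of $X$.*

*(T2) $C$ is closed under taking children, and each member of $C$ has at most $d$ parents, all in $X$.*

*(T3) If $v\in C$ has an ancestor outside $C$, then $a(v)$ is defined, and there is a directed path from $a(v)$ to $v$ whose other vertices lie in $C$.*

*To **solve** the task is to observe a separator within $X$ for every pair in $C\times X$ that has one.*

By (T1) and (T2), these are exactly the pairs in $C\times X$ that are nonadjacent in $H$. The task $(V,V,\emptyset)$ has $G$ as a model, and solving it identifies $G$.

Fix a task with a model $H$, to which graphical terms now refer. Put $m=|C|$ and $M=\max(1,m/b)$. Call $Q\subseteq C$ a *lead* for $u\in C$ if $u$ has no parents or has a parent in $Q\cup\{a(u)\}$. By (T3), $C$ is a lead for all its members, and $\emptyset$ is a lead for those with no parent in $C$. Also, $\{c\}$ is a lead for every child of $c$.

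The first procedure finds what van der Zander, Textor, and Liśkiewicz (2015) call a nearest separator, but without knowing the graph.

**Near$(u,w,Q)$.** Keep an *incumbent* set $T$, initially undefined. For each choice of one block of $Q$ and $d-1$ blocks of $X$, measure these together with $u$, $w$, $a(u)$ and $T$. Consider in turn each minimal separator $T'$ of $u$ and $w$, of size at most $d$, within the measured set. Make $T'$ the incumbent if there is none, or if $T'$ separates $u$ from every member of $T\setminus T'$. Return the final incumbent, or $\{w\}$ if there is none.

Each run needs only $d+3$ variables besides the $d$ blocks. So $b$ runs with the same $Q$ can share $O((1+|Q|/b)L^{d-1})$ studies. When studies are shared, each run consults only the variables it requested.

**Lemma 1** *Let $Q$ be a lead for $u$, and let $w\in X\setminus De(u)$. Then Near returns a set $T^*\subseteq pa(u)$, and every $S$ with $T^*\subseteq S\subseteq pa(u)$ either contains $w$ or separates $u$ from $w$.*

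**Proof:** If $w\in pa(u)$, the procedure returns $\{w\}$. Otherwise let $\Gamma$ be the moral graph of $An(\{u,w\})$, in which the neighbors of $u$ are exactly its parents. Let $K$ be the component of $w$ in $\Gamma-pa(u)$, and let $T^*$ be the set of parents of $u$ adjacent to $K$. A subset of $pa(u)$ separates $u$ from $w$ if and only if it contains $T^*$. So $T^*$ is a minimal separator, and it is considered because $Q$ is a lead.

Let $T$ be any other minimal separator. Each of its members is adjacent to the component of $w$ in $\Gamma-T$. That component contains no parent of $u$, so it lies in $K$. Hence $T\setminus T^*\subseteq K$, and $T^*$ displaces $T$. Conversely, $T^*\setminus T$ is a nonempty set of parents of $u$, so $T$ never displaces $T^*$. □

**Proof of the upper bound in Theorem 3:** Use the task $(V,V,\emptyset)$. Call a pair *undecided* if it has been neither separated nor shown to be adjacent.

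While there are $b$ disjoint undecided pairs $\{u,w\}$, run Near$(u,w,V)$ and Near$(w,u,V)$ for each. These runs examine every possible separator of size at most $d$, so they decide the pairs. Then measure each endpoint, together with the set returned for it, with every block of $V$. Such a round takes $O(L^d)$ studies.

In a nonadjacent pair, one member $w$ is not a descendant of the other member $u$. Charge the pair to $(u,T^*)$, with $T^*$ as in Lemma 1. Had $T^*$ been returned for $u$ in an earlier round, the pair would already have been separated. So at most $2^dn$ nonadjacent pairs and $dn$ adjacent pairs are processed, and there are $O(L)$ rounds.

Afterwards, fewer than $2b$ variables meet all the undecided pairs. Measure these variables with every union of $d+1$ blocks. The total is $O(L^{d+1})$ studies. □

### 5.3 Sampling and climbing

Fix the parameters

$$\kappa=2^d(d+1),\qquad \varepsilon=\frac1{8\kappa^3},\qquad \omega=\Big\lceil\frac{(d+3)\ln n}{\varepsilon}\Big\rceil,\qquad \delta=\frac1{8\omega}.$$

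**Definition 2** *Let $D\subseteq C$ be nonempty, and let $S\subseteq X\setminus D$ with $|S|\le d$. The pair $(D,S)$ is **tight** if any distinct $v\in D\cup S$ and $v'\in D$ are connected given every $T\subseteq S\setminus\{v\}$. It is a **cone** if, in addition, $S$ separates some $u\in D$ from every member of $X\setminus(D\cup S)$.*

In a cone, $D$ consists of $u$ and the variables of $X$ connected to $u$ given $S$. Hence every child of a member of $D$ lies in $D\cup S$. The pair $(De(u),pa(u))$ is a cone, but in other cones $D$ may have children in $S$. I say that a cone *covers* the members of $D$.

The next procedure depends on a set $W\subseteq C$. All its choices are made by a fixed rule.

**Grow$(u,Q)$.** Begin with $S=\emptyset$ and repeat the following steps.

1. Measure $S$ with every pair of blocks of $X$. Let $D$ consist of $u$ and the variables of $X\setminus S$ connected to $u$ given $S$.
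2. If $D\setminus\{u\}$ meets $W\cup(X\setminus C)$, let $w$ be a variable in the intersection. Failing that, if tightness is violated by some $v\perp v'\mid T$, let $w=v$ when $v\ne u$ and $v\perp u\mid T$, and let $w=v'$ otherwise.
3. If no $w$ was chosen, stop, returning the cone $(D,S)$ provided $|D|\le\varepsilon m$.
4. Add Near$(u,w,Q)$ to $S$. Give up if $S$ did not grow or if $|S|>d$.

Step 1 takes $O(L^2)$ studies. Since $d\ge3$, any $b$ runs with the same $Q$ can again share $O((1+|Q|/b)L^{d-1})$ studies.

Call $W$ *representative* if it meets every set $D\subseteq C$ of size greater than $\varepsilon m$ that arises as in step 1 from some $u$ and some $S$ with $|S|\le d$. Call $u$ *clear* if $De(u)\cap W=\emptyset$.

**Lemma 2** *If $W$ is representative, $u$ is clear, and $Q$ is a lead for $u$, then Grow returns a cone with $S\subseteq pa(u)$ and $De(u)\subseteq D$.*

**Proof:** Suppose inductively that $S\subseteq pa(u)$. Then $De(u)\subseteq D$. I claim that the chosen $w$ lies in $D\setminus De(u)$.

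If $w\in W\cup(X\setminus C)$, this follows from clearness and (T2). If $v\perp u\mid T$, then $v$ is neither a parent nor a descendant of $u$. In the remaining case, $v=u$ or there is a walk from $v$ to $u$ that is open given $T$. A directed path from $u$ to $v'$ would then connect $v$ to $v'$ given $T$, so $v'\notin De(u)$.

By Lemma 1, step 4 adds only parents of $u$, and at least one new one. So the procedure stops in step 3. At that point $D$ misses $W$, and therefore $|D|\le\varepsilon m$. □

**Lemma 3** *Suppose $m\ge2b/\delta$. There is a trial of $O(M^{3/2}L^{d-1}\log n)$ studies that, with probability at least $\delta/8$, finds cones which each cover at most $\varepsilon m$ variables and together cover at least $\delta m/4$.*

**Proof:** Let $h=\lceil\sqrt M\rceil$, and form $W$ from $\omega$ independent uniform draws from $C$. The trial has three stages.

- *Sample.* Run Grow$(u,C)$ for $\lceil2(m/h)\ln n\rceil$ independent uniform choices of $u\in C$.
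- *Climb.* Choose $v\in C$ uniformly and visit it. To visit $u$ is to run Grow$(u,C)$ and, if this returns a cone $(D,S)$ covering $v$, to visit the unvisited members of $S\cap C$. Stop after at most $dh+1$ visits.
- *Descend.* For $Q=\emptyset$, and for $Q=\{c\}$ with $c$ any visited variable, run Grow$(u,Q)$ for all $u\in C$.

The first stage consists of $O(h\log n)$ batches of runs and the second of $O(h)$ runs, each costing $O(ML^{d-1})$. The third consists of $O(hM)$ batches, each costing $O(L^{d-1})$. This gives the stated number of studies.

For the analysis, I choose a target set $Z$. If some member of $C$ has at least $\delta m$ descendants, let $c$ be the last such member in a topological order, and call its children *starters*. Otherwise the starters are the members of $C$ with no parent in $C$. In either case, each starter has fewer than $\delta m$ descendants, and together the starters have at least $\delta m-1\ge\delta m/2$. So the descendants of some set of starters form a set $Z$ with

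$$\delta m/2\le|Z|\le2\delta m.$$

The probability that $W$ meets $Z$ is at most $2\delta\omega=1/4$. The probability that $W$ is not representative is at most $n^{d+1}(1-\varepsilon)^\omega\le n^{-2}$. So with probability at least $1/2$, $W$ is representative and every member of $Z$ is clear. Fix such a $W$.

Call a variable *popular* if it is covered by Grow$(u,C)$ for more than $h$ values of $u\in C$. The first stage covers all popular variables with probability at least $1-1/n$. This proves the lemma if at least half of $Z$ is popular.

Otherwise, with probability at least $\delta/4$, the variable $v$ is an unpopular member of $Z$. The climb is then completed within $dh+1$ visits. I claim that all of $Z$ is covered. If $c$ does not exist or is visited, this follows from the third stage and Lemma 2.

Suppose that $c$ exists and is not visited. Take a directed path from $c$ to $v$ whose other vertices lie in $Z$, and let $u$ be its first visited vertex. By Lemma 2, the cone $(D,S)$ of $u$ covers $v$, so every member of $S\cap C$ is visited. The part of the path from $c$ to $u$ therefore avoids $S$, and $c\in D$.

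Now let $z\in Z$, and take a directed path from $c$ through $Z$ to $z$. If it avoids $S$, then $z\in D$. Otherwise it contains some $s\in S\cap Z$. This $s$ is visited and clear, so its cone covers $z$. □

### 5.4 Setting variables aside

Recursive removal of single variables is used by Mokhtarian et al. (2021). Here whole groups must be removed, and their removal may create edges.

**Definition 3** *A **pocket** is a tight pair $(P,S)$ such that every neighbor of a member of $P$ in the moral graph lies in $P\cup S$. Pockets $(P,S)$ and $(P',S')$ are **apart** if $P$ misses $P'\cup S'$ and $P'$ misses $P\cup S$.*

The set $P$ is connected in the moral graph. Indeed, by tightness any two of its members are joined by a moral path avoiding $S$, and such a path cannot leave $P$.

**Lemma 4** *Given cones $(D_i,S_i)$, let $I_i$ be the set of members of $D_i$ that are connected given $S_i$ to some member of $X\setminus(D_i\cup S_i)$. Then $I=\bigcup_i I_i$ is closed under taking children. Moreover, $(D_i\setminus I,S_i\setminus I)$ is a pocket of $H-I$ whenever $D_i\not\subseteq I$.*

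**Proof:** Let $u\in D_i$ be as in Definition 2, and let $v\in I_i$ be connected to $w\notin D_i\cup S_i$. There are open walks from $u$ to $v$ and from $v$ to $w$. If $v$ were an ancestor of $S_i$, these could be joined into an open walk, using if necessary a detour from $v$ down to $S_i$ and back. This contradicts the choice of $u$. So each child of $v$ lies outside $S_i$, hence in $D_i$, and is connected to $w$. Thus $I_i$ is closed under taking children.

Tightness passes to subsets. Let $v\in D_i\setminus I$. Its parents and children lie in $D_i\cup S_i$, since otherwise $v\in I_i$. Now suppose $v\to z\leftarrow w$ in $H-I$. If $z\in D_i$, then $w\in D_i\cup S_i$ by the same argument applied to $z$. If $z\in S_i$, then $w\in X$ by (T2) and the displayed walk is open, so again $w\in D_i\cup S_i$. □

The next lemma resembles the "anti-isolation" lemmas of Marx and others on small cuts in graphs.

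**Lemma 5** *Every collection of pockets has a pairwise apart subcollection that covers a fraction $\Omega(1)$ of the variables covered by the whole.*

**Proof:** Discard pockets until no $P_i$ lies in the union of the others. Number the members of each $S_i$. Color each pair $i<j$ by recording which numbered members of $S_i$ lie in $P_j$, and which of $S_j$ lie in $P_i$. There are at most $4^d$ colors. By Ramsey's theorem, there is $R=R(d)$ such that any $R$ indices include a monochromatic triple $i<j<l$.

For such a triple, $S_i\cap P_j\subseteq P_l$ and $S_l\cap P_j\subseteq P_i$. So a moral path within $P_j$ cannot leave $P_i\cup P_l$. If the three pockets shared a variable, we would have $P_j\subseteq P_i\cup P_l$, which was excluded. Thus each variable lies in fewer than $R$ of the sets $P_i$.

Draw an arc from $i$ to $j$ when $S_i$ meets $P_j$. Out-degrees are at most $dR$, so the underlying graph has a proper coloring with $2dR+1$ colors. Two pockets of the same color are apart: if $P_i$ met $P_j$, connectedness would give $P_j\subseteq P_i$. Take the color that covers most. □

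In a pocket $(P,S)$, call the children of $P$ in $S$ its *outputs*, $S^+$, and call the other members of $S$ its *inputs*, $S^-$. Put $\bar P=P\cup S^+$.

**Lemma 6** *Let $(P,S)$ be a pocket in a model $H$ of $(X,C,a)$.*

*(i) The task $(P\cup S,\bar P,a')$ has a model, where $a'$ sends every variable to a fixed input, if there is one. The model is the subgraph of $H$ induced by $An(P\cup S)$.*

*(ii) Form $H^*$ by deleting $P$ and giving each output as its parents all inputs and all topologically earlier outputs. Then $H^*$ is a model of $(X\setminus P,C\setminus P,a)$.*

**Proof:** I begin with three facts.

(F1) All parents of $\bar P$ lie in $P\cup S$. This is immediate from Definition 3.

(F2) No input is a descendant of $P$. For suppose an input $x$ has an ancestor $v\in P$. In the moral graph of $An(x)$, the neighbors of $x$ are its parents, and none is in $P$. So $(S\cap An(x))\setminus\{x\}$ separates $v$ from $x$, contrary to tightness.

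(F3) If $r\in\bar P$ has no parent in $\bar P$, then $r\in P$ and $pa(r)=S^-$. For outputs have parents in $P$, and $pa(r)\subseteq S^-$ by (F1). By (F2), $pa(r)$ would separate $r$ from any other input, contrary to tightness.

By (F1), $An(P\cup S)=\bar P\cup An(S^-)$. So (F1) and (F2) give (T2) in part (i), and (F3) gives (T3). Ancestral subgraphs preserve d-separation, which gives (T1).

For (ii), take a topological order of $H$ in which the non-descendants of $P$ come first. By (F2), the new edges respect it, so $H^*$ is acyclic. Outputs have fewer than $d$ parents, so (T2) holds. Any passage of a directed path through $P$ can be replaced by a single edge of $H^*$. By (F3), every input is already an ancestor of every output in $H$, so no variable gains an ancestor outside $C$. Thus (T3) holds.

It remains to prove (T1). Fix a conditioning set $T$ and two endpoints, all outside $P$. In either graph, call an edge *inner* if its head lies in $\bar P$, and *outer* otherwise. The two graphs have the same outer edges.

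A maximal inner stretch of a walk has its ends in $S$. These ends are never colliders, because outer edges point away from outputs and inner edges point away from inputs. So in an open walk, such a stretch can be replaced by any open inner walk with the same ends. A stretch from an output to itself can simply be deleted. It therefore suffices to prove the following in both graphs.

> Let $s,s'\in S\setminus T$, not both the same output. A nontrivial open inner walk joins them if and only if $T\cup\{s,s'\}$ contains an output.

The condition is necessary, since an inner walk between inputs has a collider, which must be an output in $T$. It is sufficient in $H^*$, where one can use a single edge or a walk $s\to y\leftarrow s'$.

For sufficiency in $H$, fix $r$ as in (F3). For each output $y$, tightness gives a walk from $r$ to $y$ that is open given $S^-\cup((T\cap S^+)\setminus\{y\})$. This walk cannot reach an input by an inner edge, as it would be blocked there. Nor can it leave an output by an outer edge: by (F1) and (F2), it would then have to keep moving forward outside $P\cup S$, and would never reach $y$. So the walk lies within $\bar P$ and begins with an edge out of $r$.

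If $y\notin T$, this walk is open given $T$. Joining it at $r$ to another such walk, or to an edge $s\to r$ from an input, handles the case in which $s$ or $s'$ is an output. If $y\in T$, the walk is directed up to its first vertex $y'$ in $T$. Then $s\to r\to\cdots\to y'\leftarrow\cdots\leftarrow r\leftarrow s'$ is open for any inputs $s,s'$. □

The operation in (ii) changes only families contained in $P\cup S$. So pairwise apart pockets can be removed one after another.

### 5.5 Proof of Theorem 1

I describe a procedure for solving a task that has a model $H$.

**Small tasks.** Suppose $m<2b/\delta$. Measure every three blocks of $C$, together with their images under $a$, with every $d-1$ blocks of $X$. Since $C$ is a lead for its members, this separates all nonadjacent pairs within $C$.

Then, for each $u\in C$, start from $S=\emptyset$. While some $w\in X\setminus(C\cup S)$ is connected to $u$ given $S$, add Near$(u,w,C)$ to $S$. By Lemma 1, this ends within $d$ repetitions and separates the remaining pairs. The number of studies is $O(M^3L^{d-1})=O(L^{d-1}\log^3n)$.

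**Large tasks.** Otherwise, repeat the trial of Lemma 3 until it succeeds, at most $O(\log^2n)$ times. Select cones that together cover between $\delta m/4$ and $2\varepsilon m$ variables. The studies already made determine the set $I$ and the pockets of Lemma 4. Put $X'=X\setminus I$ and $C'=C\setminus I$, so that $H-I$ is a model of $(X',C',a)$. By Lemma 5, we can select pairwise apart pockets $(P_i,S_i)$ such that

$$\mu=|I|+\sum_i|P_i|\quad\text{satisfies}\quad\Omega(m/\log n)\le\mu\le2\varepsilon m.\tag{1}$$

Now take three steps.

*Step 1.* Recursively solve the task obtained from $(X',C',a)$ by deleting all the $P_i$. It has a model by Lemma 6(ii).

*Step 2.* For the pockets with $|P_i|\le b$, measure $P_i\cup S_i$. These measurements can be packed into $O(M)$ studies. For each larger pocket, try all of the at most $2^d$ guesses for its set of outputs, and run the procedure on the corresponding task of Lemma 6(i). The correct guess gives a task with a model.

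These two steps solve $(X',C',a)$. A pair with one member in $P_i$ and the other outside $P_i\cup S_i$ has already been seen to be separated by $S_i$. Nonadjacent pairs in $\bar P_i\times(P_i\cup S_i)$ are separated in Step 2. Every other nonadjacent pair remains nonadjacent in the model used in Step 1.

*Step 3.* We now know the edges between $C'$ and $X'$. We also know which unshielded triples centered in $C'$, with an end in $C'$ and the other in $X'$, are colliders. Edges from $X\setminus C$ must point into $C'$. Choose any acyclic orientation of the edges within $C'$ that agrees with this information and has in-degrees at most $d$. Reorienting $H$ in this way gives a Markov equivalent DAG $H''$, in which the parents of every $u\in C'$ are known.

A variable $v\in I$ is a descendant of $u\in C'$ in $H''$ if and only if the two are connected given $pa(u)$. All these facts can be observed in $O(M^2)$ studies. For $v\in I$, let $a''(v)$ be its topologically last ancestor in $C'$, or $a(v)$ if it has none. In the first case, a directed path from $a''(v)$ to $v$ has all its other vertices in $I$. In the second, so does the path supplied by (T3). Hence $H''$ is a model of $(X,I,a'')$. Solve this task recursively. The original task is then solved.

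**Tasks without models.** A wrong guess in Step 2 may produce a task with no model. The procedure is run on it all the same. It gives up whenever a stated limit on sizes or repetitions, including (1), cannot be met, or no orientation exists in Step 3. Such runs observe only true independencies, so they do no harm. The count below applies to them as well.

**Counting studies.** Apart from its recursive calls, each call uses $O(M^{3/2}L^{d-1}\log^3n)$ studies. The task in Step 1 has size $m-\mu$, and those in Steps 2 and 3 have total size at most $\kappa\mu$. By (1) and the choice of $\varepsilon$, the sizes $m_j$ of the subtasks satisfy

$$\sum_j m_j^{3/2}\le(m-\mu)\sqrt m+\kappa\mu\sqrt{2\kappa\varepsilon m}=m^{3/2}-\tfrac12\mu\sqrt m\le\Big(1-\Omega\big(\tfrac1{\log n}\big)\Big)m^{3/2}.$$

Summing over levels of the recursion, the total of $m^{3/2}$ over all calls is $O(n^{3/2}\log n)$. A call has at most one subtask of size less than $b$, namely that of Step 3. So the total of $M^{3/2}$ is $O(L^{3/2}\log n)$, and the whole run uses $O(L^{d+1/2}\log^4n)$ studies.

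The same estimate shows that there are $O(n^{3/2}\log n)$ calls. With a suitable constant in the number of trials, Lemma 3 therefore succeeds in every call that has a model, with probability at least $1/2$ overall. In that event the run on $(V,V,\emptyset)$ identifies $G$.

Finally, check the resulting theory by Proposition 1(b). Start again if the run yields no theory or the check fails. The policy never errs, and the expected number of runs is at most two. □

### 5.6 Theories that are hard to identify

Take a rooted tree with $\lfloor n/(d+1)\rfloor$ *nodes*, each with at most two children. Give each node $t$ a *layer* of *slots* $(t,0),\dots,(t,d)$. Put a complete DAG on the root layer. For each child $t'$ of $t$, draw $(t,i)\to(t',j)$ whenever $i\ne j$. In-degrees are at most $d$ and total degrees at most $3d$.

An *arrangement* places one variable in each slot, and so defines a theory. The at most $d$ leftover variables are fixed in advance, isolated, and ignored.

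A *critical set* at $t$ consists of $d$ slots in the layer of $t$, together with one more slot in that layer or in the layer of a child. A study *hits* $t$ if it contains the variables of a critical set at $t$. To *expose* $t$ is to disclose the variable in every slot of its subtree. Nodes, slots and variables that have not been disclosed are *hidden*.

**Lemma 7** *If the root is hidden and a study $U$ hits no hidden node, then the outcome of $U$ is determined by the disclosed part of the arrangement.*

**Proof:** Call a hidden variable *live* if it is outside $U$ and either lies in the root layer or has a live parent. I claim that a hidden layer with $j$ members in $U$ has at most $\max(1,j)$ members that are not live. Here $j\le d$, since there is no hit.

The claim holds at the root. If it holds at $t$, then each child $t'$ of $t$, hidden or not, falls under one of two cases.

- Fewer than $d$ members of the layer of $t$ fail to be live. Then every variable of $t'$ has a live parent.
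- Exactly $d$ fail to be live. Then $j=d$, so $U$ misses the layer of $t'$, and all but one variable of $t'$ has a live parent.

The claim follows by induction. In particular, every hidden member of $U$ outside the root layer has a live parent.

Fix $x,y,S$ within $U$. Say that $x$ *escapes* if it is hidden, or if a walk open given $S$ leads from $x$ to a hidden variable. Whether $x$ escapes is determined by the disclosed part. So it suffices to show that $x$ and $y$ are connected if and only if both escape or an open walk of disclosed variables joins them. Necessity is clear.

For sufficiency, I show that if $x$ escapes, then some open walk from $x$ ends by climbing through live variables to the root layer, or else $x$ is itself in that layer. For hidden $x$ this has just been shown. Otherwise, let $f$ be the last vertex of an escaping walk before its first hidden vertex. If $f$ has a live parent, climb from there. If not, then $U$ misses the layer of $f$. So $f\ne x$, and the walk reached $f$ from one of its children. Replace $f$ by another parent of that child, which does have a live parent, and climb from there.

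If both $x$ and $y$ escape, their walks end at equal or adjacent variables of the root layer. Joining them creates no new collider, so $x$ and $y$ are connected. □

Next, consider a uniformly random bijection between slots and variables. A *pattern* is an event that assigns specified variables to at most $d+1$ specified slots. The following is a standard consequence of the lopsided local lemma (Erdős and Spencer 1991). The bound on conditional probabilities is obtained as in Haeupler, Saha, and Srinivasan (2011).

**Lemma 8** *Suppose some patterns are forbidden, and those involving any one slot, or any one variable, have total probability at most $1/(8d+8)$. Then some bijection avoids all forbidden patterns. Conditioning on avoiding them at most doubles the probability of any pattern.*

**Proof:** Lu and Székely (2007) show that conditioning on avoiding patterns compatible with a pattern $E$ does not raise the probability of $E$. Put $x_A=2\Pr(A)$ for each forbidden $A$. For any $E$, the product of $1-x_A$ over forbidden $A$ incompatible with $E$ is at least $1/2$.

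The local lemma therefore applies. It shows that each forbidden $A$ has probability at most $x_A<1$, conditional on avoiding any set of the others. So, given that the forbidden patterns compatible with $E$ are avoided, the rest are avoided with probability at least $1/2$. The result follows. □

**The referee.** Let $\gamma>0$ be a small constant, and put $\tau=\lfloor\gamma L^d\rfloor$. We may assume that $L$ exceeds a large constant. Consider a deterministic policy that performs at most $B\le\gamma L^{d+1}$ studies on a uniformly random arrangement. Say that a hidden node is on the *frontier* if it has a disclosed child. When the policy chooses a study $U$, a referee does three things.

1. She goes through the hidden nodes in a fixed order and *tests* each, announcing whether $U$ hits it. If it does, she exposes it.
2. She takes in turn each hidden variable that has now been measured $\tau$ times, and exposes its node.
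3. She exposes each node that has now been tested $\tau$ times while on the frontier.

She *concedes*, and the process stops, as soon as fewer than $n/2$ variables are hidden. Until then, by Lemma 7, her announcements determine all outcomes, and hence all the policy's choices.

At any moment, given her announcements, the hidden variables are arranged uniformly subject to the negative tests of hidden nodes. For a tested study $U$, a critical set with only hidden slots forbids *long* patterns, which fill its $d+1$ slots from $U$. A critical set with one disclosed slot forbids *short* patterns on the other $d$ slots, but only if the disclosed variable lies in $U$. A pattern on $j$ slots has probability $O(n^{-j})$.

I now check the hypothesis of Lemma 8. A slot belongs to $O(1)$ critical sets. Its long patterns have total probability $O(BL^{-d-1})=O(\gamma)$. The short patterns of a critical set at $t$ come from at most $2\tau$ studies. At most $\tau$ were tested while $t$ was on the frontier, and at most $\tau$ earlier ones contained the disclosed variable, which was then still hidden. These contribute $O(\tau L^{-d})=O(\gamma)$.

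A hidden variable has appeared in at most $\tau$ studies. Each gives $O(nk^d)$ long patterns and $O(k\cdot k^{d-1})$ short patterns involving that variable. These too have total probability $O(\tau L^{-d})=O(\gamma)$.

So Lemma 8 applies when $\gamma$ is small. At every moment before she concedes, given all that has been announced, the following bounds hold with constants independent of $\gamma$.

(P1) A test is positive with probability $O(L^{-d})$ on the frontier, and $O(L^{-d-1})$ off it.

(P2) A given hidden variable lies in a given layer with probability $O(1/n)$.

(P3) Any given equivalence class is correct with probability $O(1/n)$.

For (P3), note that a correct class has at most $dn$ adjacent pairs, and one of them must occupy the first two slots of the root layer.

### 5.7 The lower bounds

**Proof of Theorem 2:** Let $\beta>0$ be a small constant, and put

$$\ell=\lfloor\beta\sqrt{L/\log n}\rfloor\ge1,\qquad B=\ell\tau.$$

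Consider the infinite tree in which nodes have two children at depths divisible by $\ell$, and one child elsewhere. Use its first $\lfloor n/(d+1)\rfloor$ nodes in breadth-first order. A path from the root has $O(\ell\log n)$ nodes, of which $O(\log n)$ branch. A node has at most $2^{\lceil j/\ell\rceil}$ descendants at distance $j$.

Call an exposed node *lucky* if it was exposed by a positive test on the frontier, *slow* if it was exposed by rule 3, and a *seed* otherwise. Rule 2 is applied at most $Bk/\tau$ times. By (P1) and (P2), a given node is a seed with probability at most

$$q=O\big(BL^{-d-1}+Bk/(\tau n)\big)=O(\ell/L).$$

Given the history up to the moment a node joins the frontier, it will be lucky with probability $O(\tau L^{-d})=O(\gamma)$. Choose $\gamma$ so that this is at most $1/256$.

An *ascent* is a sequence $t_0,\dots,t_j$ in which $t_0$ is a seed, and each later $t_i$ is a lucky or slow node that was put on the frontier by the exposure of its child $t_{i-1}$. Every exposed node ends an ascent.

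The periods that $t_1,\dots,t_j$ spend on the frontier follow one another without overlap. So at most $B/\tau=\ell$ of these nodes are slow, and the bounds on conditional probability multiply. A given sequence is therefore an ascent with probability at most $q$. If $j\ge2\ell$, at least half its later nodes must be lucky, and the probability is at most

$$q\,2^j\,256^{-j/2}=q\,8^{-j}.$$

If a node $z$ is disclosed, some ascent meets the path from the root to $z$. Cut the ascent at its first meeting with that path. Either it now has $j=0$, or it ends at a branching node of the path. So $z$ is disclosed with probability at most

$$O(q\ell\log n)+O(q\log n)\Big(8\ell+\sum_{j\ge2\ell}2^j8^{-j}\Big)=O\Big(\frac{\ell^2\log n}{L}\Big)=O(\beta^2).$$

By Markov's inequality, the referee concedes with probability $O(\beta^2)$. By (P3), the policy is therefore correct with probability $O(\beta^2+1/n)$, which is less than $1/2$ for small $\beta$. Averaging over coin tosses gives the same bound for randomized policies that perform at most $B$ studies.

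Finally, suppose a policy has cost at most $B/10$ and is correct with probability at least $2/3$. Then it is correct within $B$ studies with probability at least $2/3-1/10>1/2$, a contradiction. Since $B=\Omega(L^{d+1/2}/\sqrt{\log n})$, the theorem follows. □

**Proof of the lower bound in Theorem 3:** The claim is trivial for bounded $L$. Let the tree be a path, and put $B=\lfloor\beta\tau L\rfloor$ for a small constant $\beta$. Against a deterministic policy, the referee may choose her announcements, provided that some arrangement is consistent with them. The estimates of Section 5.6 hold after every such history.

She declares every test negative, which (P1) permits when $L$ is large. She applies rule 3 in any consistent way. When rule 2 applies to a variable $v$, she places $v$ in a slot of the second-lowest hidden layer, and completes the exposure consistently.

This placement is possible. The slot is not in the frontier layer, so it occurs in no short pattern. Once $v$ is placed there, the forbidden patterns that conflict with the placement disappear, and those that include it shrink to $d$ slots. The latter come from the $\tau$ studies containing $v$, so their total probability is $O(\tau L^{-d})=O(\gamma)$. Lemma 8 therefore still supplies a consistent arrangement of the other hidden variables.

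In all, she discloses at most $2Bk/\tau+B/\tau\le3\beta n$ layers. For small $\beta$, she never concedes. By (P3), the policy's answer is wrong for some arrangement consistent with every outcome it has seen. So more than $B=\Omega(L^{d+1})$ studies are necessary. □
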